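\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}

\title{\bf Ill-Posed Regression without Nuisance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solutions of conditional moment restrictions are often fitted and tuned with a loss that contains an estimate of the conditional expectation operator. Debiasing reduces the effect of this estimate to second order. We determine when the effect can be removed altogether: one loss is valid for a whole family of operators exactly when one linear map makes all of them symmetric and positive. In particular, instrumental variable regression has no loss that is doubly robust in the operator and the outcome regression. The condition does hold in proximal causal inference when the two proxies are replicate measurements of the confounder, whatever the error mechanism. For this design we develop a theory that needs no source condition, no operator estimate in the loss, and no solution to either bridge equation. Under completeness, we construct a universally consistent estimator of the average treatment effect and of the distribution of the effect over the unobserved confounder. For latent smoothness $s$ and degree of ill-posedness $\nu$, we show that the minimax rate for the counterfactual mean is $n^{-\min\{1/2,\,2s/(4\nu+1)\}}$ up to logarithmic factors. This includes the range $s<\nu$, where bridge functions need not exist. One pass of stochastic gradient descent, tuned by cross-validation, attains the rate without knowledge of $s$ or $\nu$.
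\end{abstract}

\section{Introduction}

Ill-posed regression is the problem of learning, from independent copies of a vector $V$, a function $h$ that satisfies
\begin{equation}\label{eq:cmr}
\E[g_1(V)h(V_h)-g_0(V)\mid V_q]=0,
\end{equation}
where $g_0,g_1$ are known and $V_h,V_q$ are different subvectors of $V$. It underlies the nonparametric instrumental variable (NPIV) model \citep{NP03} and proximal causal inference, where the solutions are called bridge functions \citep{MGT18,Cui24}.

Ordinary regression has a loss function, the squared error, that can be evaluated on one observation with no knowledge of the data generating law. Empirical risk minimization, stochastic gradient descent and cross-validation all rely on this. The losses used for \eqref{eq:cmr} involve the unknown conditional expectation operator \citep{Li24}. \citet{GRR25} used an influence function to construct a loss whose bias is of second order in the nuisance errors. Their loss tolerates a wrong model for $\E[g_0(V)\mid V_q]$, but not a wrong model for the operator. Both nuisance errors appear in their bound for cross-validation, and they ask whether the resulting loss of rate can be avoided. Their guarantees for causal effects also require that the equations have solutions, that these satisfy source conditions and, after tuning, that all candidates satisfy an ``$\alpha$-error condition.''

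This paper asks when ill-posed regression has a loss that does not depend on the operator, and what can be achieved when it has one. There are three main results.

The first is a characterization (Theorem~\ref{thm:loss}). One loss serves a family of operators exactly when one linear map turns every member into an inner product. We assume no continuity or convexity of the loss. It follows that no loss is doubly robust, so the one-sided robustness in \citet{GRR25} cannot be repaired by another construction.

The characterization singles out a common design, in which an unobserved confounder is measured twice by the same unknown mechanism. Our second result is that this design admits a counterpart of the universal consistency theorem of \citet{Stone77}. If the measurement is complete for the confounder, one estimator recovers the joint distribution of the latent propensity score and the two latent outcome regressions, at every law (Theorem~\ref{thm:univ}). No bridge function has to exist. This matters in the most familiar case: with additive Gaussian error, an outcome bridge exists only if the latent regression is real analytic.

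The third result is the minimax rate for the counterfactual mean in this design, up to logarithms, together with a cross-validated estimator that attains it (Theorems~\ref{thm:oracle} and~\ref{thm:minimax}). For replicate proxies, then, tuning costs no power of $n$.

We now describe the closest work. \citet{Ben23} give rates for general function classes under source conditions, and \citet{TS26} adapt to the source exponent. \citet{Shen26} allow the equation to have no exact solution, with rates that again rest on source conditions. \citet{SRR25} and \citet{GR26} show that uniform inference fails without quantitative restrictions. That a loss forces a symmetry of derivatives is a known consequence of Osband's principle for smooth losses \citep{FZ16,DFZ20}. Symmetric positive forms are used to construct objectives by \citet{Oll18} and \citet{CCF26}. Multiplying two conditionally independent residuals goes back at least to \citet{Baird95}, and has been used with repeated values of an instrument \citep{CRHB24,LKB25}. Replicate measurements have been studied for additive errors \citep{DHM08} and for finitely many latent classes \citep{BJR16}. Spectral identification of latent structure is developed by \citet{HS08} and \citet{KP14}, and \citet{MSU25} recover moments of effects over finitely many classes. To our knowledge, neither universal consistency nor minimax rates were available for a general confounder and an unknown error mechanism in the absence of bridge functions.

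Section~\ref{sec:eq} defines proper losses and Section~\ref{sec:loss} characterizes their existence. Section~\ref{sec:prox} treats replicate proxies, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{The Integral Equation}\label{sec:eq}

We state the characterization for the NPIV model, with $V=(Z,W,Y)$ and $|Y|\le1$. Put $(Th)(Z)=\E[h(W)\mid Z]$ and $r_0(Z)=\E[Y\mid Z]$, so that \eqref{eq:cmr} reads $Th=r_0$. Fix the law $P_Z$ of $Z$, and write $\ip{\cdot}{\cdot}$ for the inner product of $L^2(P_Z)$. Throughout, $\|\cdot\|_2$ is the $L^2$ norm under the data generating law.

Let $\Tc$ be a family of conditional laws $t(dw\mid z)$, each identified with its operator $T$. Let $\Hc$ be a linear space of bounded functions on which each $T\in\Tc$ is injective. The model $\mathcal M(\Tc,\Hc)$ consists of all laws with $T\in\Tc$ and $Th_0=r_0$ for some $h_0\in\Hc$.

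\begin{assumption}\label{as:minor}
There are $c>0$ and a probability measure $Q_0$ such that $t(dw\mid z)\ge c\,Q_0(dw)$ for all $z$ and all $t\in\Tc$.
\end{assumption}

\begin{definition}
A loss $\ell(V;h)$ is \emph{proper} on a set of laws if, at each of them, $h_0$ is the unique minimizer of $\E[\ell(V;h)]$ over $\Hc$. It is \emph{locally bounded} if $|\ell(z,w,y;h)|\le\bar\ell_h(z)$ with $\sup_{\|h\|_\infty\le2}\|\bar\ell_h\|_2<\infty$.
\end{definition}

A loss may contain nuisance estimates computed from other data, which we treat as fixed. For estimates $\tilde T$ and $\tilde r$, the debiased loss of \citet{GRR25} equals $2f(Z)\{h(W)-Y\}-f(Z)^2$ with $f=\tilde Th-\tilde r$, up to a term free of $h$. The mean of this expression is
\[
\|Th-r_0\|_2^2-\|(T-\tilde T)h-(r_0-\tilde r)\|_2^2 .
\]
So the loss is proper on $\mathcal M(\{\tilde T\},\Hc)$ for every $\tilde r$. The question is how much larger than a single operator $\Tc$ can be.

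\section{Loss Functions for Ill-Posed Regression}\label{sec:loss}

Call a linear map $J:\Hc_0\to L^2(P_Z)$ a \emph{symmetrizer} of $\Tc$ on a subspace $\Hc_0\subseteq\Hc$ if $(h,h')\mapsto\ip{Jh}{Th'}$ is an inner product on $\Hc_0$ for every $T\in\Tc$.

\begin{theorem}\label{thm:loss}
Suppose Assumption~\ref{as:minor} holds and $\Hc$ is closed under uniform convergence.
\begin{enumerate}
\item[(a)] If some locally bounded loss is proper on $\mathcal M(\Tc,\Hc)$, then $\Tc$ has a symmetrizer on every subspace of $\Hc$ of finite or countable dimension.
\item[(b)] If $J$ is a symmetrizer on $\Hc_0$, then
\begin{equation}\label{eq:lossJ}
\ell_J(V;h)=(Jh)(Z)\{h(W)-2Y\}
\end{equation}
is proper on $\mathcal M(\Tc,\Hc_0)$. Its excess risk is the convex function $\ip{J(h-h_0)}{T(h-h_0)}$.
\end{enumerate}
In particular, for finite-dimensional $\Hc$, a locally bounded proper loss exists if and only if $\Tc$ has a symmetrizer on $\Hc$.
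\end{theorem}

A doubly robust loss would be proper whenever $\tilde T=T$ or $\tilde r=r_0$. The second requirement cannot be met, even if the operator is almost known.

\begin{corollary}\label{cor:dr}
There are a three-dimensional space $\Hc$, an operator $\tilde T$ and a function $\tilde r$ with the following property. For every $\varepsilon>0$, no locally bounded loss is proper on the set of laws that have a unique solution in $\Hc$ and satisfy $r_0=\tilde r$ and $\|T-\tilde T\|\le\varepsilon$.
\end{corollary}

\begin{remark}
The operators in the proof have finite rank, so source conditions of every order hold. The obstruction is asymmetry and has nothing to do with small singular values. The results concern exact properness of losses that use one observation at a time. They do not restrict adversarial criteria, or kernel criteria built on pairs of observations \citep{Zhang23}.
\end{remark}

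\section{Proximal Causal Inference with Replicate Proxies}\label{sec:prox}

Let $A\in\{0,1\}$ be a treatment, $Y^{(0)},Y^{(1)}\in[0,1]$ the potential outcomes, $Y=Y^{(A)}$, and $U$ an unobserved confounder with values in any measurable space. We observe $n$ independent copies of $(A,Y,Z,W)$, where the proxies $Z$ and $W$ take values in the same standard Borel space. Write $\pi(U)=P(A=1\mid U)$ and $\mu_a(U)=\E[Y^{(a)}\mid U]$.

\begin{assumption}\label{as:prox}
We have $0<\pi(U)<1$. Given $U$, each $Y^{(a)}$ is independent of $A$, and $(A,Y)$, $Z$ and $W$ are mutually independent.
\end{assumption}

\begin{assumption}[Replicates]\label{as:rep}
$Z$ and $W$ have the same conditional law given $U$.
\end{assumption}

This conditional law is unknown, and the error need not be additive or centered. Examples are duplicate assays, two halves of a conditionally i.i.d.\ sample of words or sequencing reads, and the records of two other members of a conditionally i.i.d.\ cluster. Observed covariates $X$ are included by replacing $U,Z,W$ with $(U,X),(Z,X),(W,X)$.

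We focus on $\psi_0=\E[Y^{(1)}]$. Except in Section~\ref{sec:univ}, assume $\E[1/\pi]<\infty$. Define
\[
\mu=\mu_1,\qquad \rho=1/\pi,\qquad (Kh)(U)=\E[h(W)\mid U],\qquad \ip{f}{f'}_\pi=\E[\pi ff'].
\]
Then $\psi_0=\ip{\mu}{\rho}_\pi$. Bridge functions are square integrable solutions of $Kh=\mu$ and $Kq=\rho$, and we do not assume that they exist. Put $G_\mu=AY$ and $G_\rho=1$. For $f,f'\in\{\mu,\rho\}$, let
\begin{align*}
\ell_f(V;h)&=h(Z)\{Ah(W)-2G_f\},\\
\Psi_{f,f'}(V;h,h')&=G_fh'(Z)+G_{f'}h(W)-Ah(W)h'(Z).
\end{align*}
The loss $\ell_f$ is the analogue of \eqref{eq:lossJ} in which $J$ evaluates $h$ at the other replicate. The function $\Psi_{\mu,\rho}$ is the usual doubly robust score.

\begin{proposition}\label{prop:id}
Under Assumptions~\ref{as:prox} and~\ref{as:rep}, for all square integrable $h,h'$,
\begin{align}
\E[\ell_f(V;h)]&=\|f-Kh\|_\pi^2-\|f\|_\pi^2,\label{eq:risk}\\
\E[\Psi_{f,f'}(V;h,h')]&=\ip{f}{f'}_\pi-\ip{f-Kh}{f'-Kh'}_\pi.\label{eq:bias}
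\end{align}
\end{proposition}

We call $\|f-Kh\|_\pi$ the \emph{latent error} of $h$. When a bridge $h_0$ exists, it lies between the projected error and the source error $\|h-h_0\|_2$. By \eqref{eq:bias}, the bias for $\psi_0$ is at most a product of two latent errors, and by \eqref{eq:risk} these are exactly what the losses measure. No condition is needed to convert one norm into another, and ordinary validation applies to arbitrary learners.

\begin{proposition}\label{prop:cv}
Suppose Assumptions~\ref{as:prox} and~\ref{as:rep} hold. Let $\mathcal C$ be a fixed finite set of functions bounded by $B\ge1$, with $\|\cdot\|_2$-diameter $D$. Let $\hat h$ minimize the sample mean of $\ell_f$ over $\mathcal C$. With $x=\log(2|\mathcal C|/\zeta)/n$ and a universal constant $C$, with probability at least $1-\zeta$,
\[
\|f-K\hat h\|_\pi^2\le\min_{h\in\mathcal C}\|f-Kh\|_\pi^2+C(BD\sqrt x+B^2x).
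\]
\end{proposition}

In contrast to Theorem~6 of \citet{GRR25}, no nuisance error appears.

\subsection{Universal Consistency}\label{sec:univ}

For consistency, Assumption~\ref{as:rep} can be relaxed. Write $K_Wh=\E[h(W)\mid U]$ and $K_Zh=\E[h(Z)\mid U]$.

\begin{assumption}\label{as:comp}
(i) If $\E[g(U)^2]<\infty$ and $\E[g(U)\mid W]=0$, then $g(U)=0$. (ii) For some unknown $\gamma>0$ and all bounded $h$,
\[
\E[K_Wh\cdot K_Zh]\ge\gamma\max\{\|K_Wh\|_2^2,\|K_Zh\|_2^2\}.
\]
\end{assumption}

Part (i) is completeness. Replicates satisfy (ii) with $\gamma=1$. It also holds when two replicates are replaced at random, at different rates, by draws from their marginal law, and for categorical proxies whose joint table has a positive definite symmetric part.

Let $E_1,E_2,\dots$ enumerate an algebra that generates the Borel sets of the proxy space, and let $\phi=(2^{-i}1_{E_i})_{i\ge1}\in\ell^2$. Put $(G_1,G_2,G_3)=(A,(1-A)Y,AY)$. With $\E_n$ the sample mean, define
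\[
\hat S=\E_n[\phi(Z)\phi(W)^\top],\qquad \hat S_j=\E_n[G_j\phi(Z)\phi(W)^\top],\qquad \hat R=(\hat S+n^{-1/4}I)^{-1},
\]
with $\hat R=0$ if the inverse does not exist. Enumerate the monomials on $[0,1]^3$ as $p_1,p_2,\dots$, and for $p_i(x)=x_{j_1}\cdots x_{j_l}$ set
\begin{equation}\label{eq:mom}
\hat m_i=\E_n[\phi(W)]^\top\hat R\,\hat S_{j_1}\hat R\cdots\hat S_{j_l}\hat R\;\E_n[\phi(Z)].
\end{equation}
From a fixed weakly dense sequence of distributions $H$ on $[0,1]^3$, take the first one that minimizes $\sum_i2^{-i}\min\{1,|\int p_i\,dH-\hat m_i|\}$ to within $1/n$. Let $\hat F_n$ be its image under
\begin{equation}\label{eq:push}
x\mapsto\big(x_1,\ \min\{1,x_2/(1-x_1)\},\ \min\{1,x_3/x_1\}\big),
\end{equation}
where a ratio with zero denominator is set to zero.

\begin{theorem}\label{thm:univ}
At every law that satisfies Assumptions~\ref{as:prox} and~\ref{as:comp}, almost surely $\hat F_n$ converges weakly to the distribution of $(\pi(U),\mu_0(U),\mu_1(U))$. In particular,
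\[
\int(x_3-x_2)\,d\hat F_n\longrightarrow\E[Y^{(1)}-Y^{(0)}]\quad\text{almost surely.}
\]
\end{theorem}

The theorem assumes no density, smoothness or strict overlap. It allows continuous covariates, and hence non-compact operators. The regularization parameter is the same for all laws.

\subsection{Hyper-Parameter Selection}\label{sec:sel}

From now on $Z,W\in[0,1]^d$. Let $\phi_1=1,\phi_2,\dots$ be a periodized orthonormal basis of bounded, compactly supported wavelets, ordered by resolution. Let $\Hc_k$ be the span of $\phi^k=(\phi_1,\dots,\phi_k)^\top$. We identify $h\in\Hc_k$ with its coefficient vector and write $|h|$ for the Euclidean norm. Split the data into six folds of size $N=\lfloor n/6\rfloor$, and put $\Lambda=\log n$.

A \emph{run} for $(f,k)$ is one pass of stochastic gradient descent on the risk \eqref{eq:risk} over one fold:
\begin{equation}\label{eq:sgd}
h^{0}=0,\qquad h^{t}=h^{t-1}+\eta_k\,\phi^k(Z_t)\{G_{f,t}-A_th^{t-1}(W_t)\},\qquad\eta_k=\frac1{\Lambda\sqrt{Nk}}.
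\end{equation}
Its output is $h^N$. The estimator has two steps.
\begin{enumerate}
\item For $f\in\{\mu,\rho\}$ and each power of two $k\le n$, let $h,h'$ be the runs for $(f,k)$ on folds 1 and 2. With $\E_N$ the mean over fold 3, choose $\hat k_f$ to minimize
\begin{equation}\label{eq:crit}
-\E_N[\Psi_{f,f}(V;h,h')]+\Lambda N^{-1/2}(1+h^\top h').
\end{equation}
\item Let $\hat h$ be the run for $(\mu,\hat k_\mu)$ on fold 4 and $\hat q$ the run for $(\rho,\hat k_\rho)$ on fold 5. Let $\hat\psi$ be the mean of $\Psi_{\mu,\rho}(V;\hat h,\hat q)$ over fold 6.
\end{enumerate}

The gradients in \eqref{eq:sgd} are unbiased and linear in $h$. Hence the mean $\bar h_{f,k}$ of a run is exactly the output of gradient descent on the population risk. Define
\[
\Delta_k(f)=\|f-K\bar h_{f,k}\|_\pi^2+\Lambda N^{-1/2}(1+|\bar h_{f,k}|^2).
\]

\begin{theorem}\label{thm:oracle}
Suppose Assumptions~\ref{as:prox} and~\ref{as:rep} hold, $(Z,W)$ has a density bounded by $M$, and $\log n\ge4M$. For a universal constant $C$, with probability at least $1-CM/\log n$,
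\[
|\hat\psi-\psi_0|\le6\Big\{\min_k\Delta_k(\mu)\cdot\min_k\Delta_k(\rho)\Big\}^{1/2},
\]
where $k$ ranges over the powers of two up to $n$. Moreover,
\begin{equation}\label{eq:approx}
\Delta_k(f)\le4\min_{h\in\Hc_k}\Big\{\|f-Kh\|_\pi^2+\Lambda\sqrt{k/N}\,(1+|h|^2)\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
Two runs are used in \eqref{eq:crit} so that the criterion measures the latent error of the \emph{mean} of a run. That is the relevant quantity, because the fluctuations of $\hat h$ and $\hat q$ are independent and nearly orthogonal. Fitting two nuisance functions on separate folds follows \citet{NR18}. Updates with fresh observations are related to higher order influence functions \citep{Rob08} and to the iterated corrections of \citet{CS26}.
\end{remark}

\begin{remark}
Without Assumption~\ref{as:rep}, no estimator satisfies the bound obtained from \eqref{eq:approx}, with $K_W$ used for $\mu$ and $K_Z$ for $\rho$. Let $U=\pm1$ be a fair sign and $\pi=\mu=1/2+U/4$. Let $Z,W$ be signs with conditional mean $\epsilon U$, coded as uniform draws from the halves of $[0,1]$, and use the Haar basis. Then $\psi_0=1/2$, and there are bridges of norm $O(1/\epsilon)$. The same observed law arises if the confounder is $(Z,W)$ itself. In that model the proxies are not replicates, constants have latent error $O(\epsilon)$, and $\psi_0=5/8+o(1)$. For $\epsilon=n^{-1/8}$ the bound would tend to zero in both models.
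\end{remark}

\subsection{Convergence Rate}\label{sec:rate}

\begin{definition}\label{def:class}
The class $\mathcal P(\nu,s,M)$ consists of the laws that satisfy Assumptions~\ref{as:prox} and~\ref{as:rep}, have $\pi\ge1/M$ and a density of $(Z,W)$ bounded by $M$, and for all $k\ge1$ satisfy
\begin{align}
\|Kh\|_\pi&\ge M^{-1}k^{-\nu}|h|\quad\text{for all }h\in\Hc_k,\label{eq:ill}\\
\min_{h\in\Hc_k}\|f-Kh\|_\pi&\le Mk^{-s}\quad\text{for }f\in\{\mu,\rho\}.\label{eq:smooth}
\end{align}
\end{definition}

The class is empty unless $\nu>1/2$. Indeed, $\sum_k\|K\phi_k\|_\pi^2$ does not depend on the orthonormal basis, and in the Haar basis the density bound shows that it is at most $M$.

\begin{example}
On the $d$-dimensional torus, let each proxy be $U$ plus an independent error whose Fourier coefficients have modulus of exact order $(1+|j|)^{-\nu d}$. Let $\pi$ and the density of $U$ be bounded above and away from zero. Then $\|Kh\|_\pi$ is equivalent to the Sobolev norm of order $-\nu d$. If $\mu$ and $\rho$ have Sobolev smoothness $sd$ and the wavelets are sufficiently regular, the law belongs to $\mathcal P(\nu,s,M)$ for some $M$. A bridge function would require Sobolev smoothness $\nu d$.
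\end{example}

\begin{theorem}\label{thm:minimax}
Let $\nu>1/2$ and $s>0$, and let $M$ exceed a constant that depends on $\nu$ and the basis. There are $c,C>0$, not depending on $n$, such that the following hold.
\begin{enumerate}
\item[(a)] With probability tending to one uniformly over $\mathcal P(\nu,s,M)$,
\[
|\hat\psi-\psi_0|\le C\Big\{\Big(\frac{\log^5n}{n}\Big)^{\frac{2s}{4\nu+1}}+\frac{\log n}{\sqrt n}\Big\}.
\]
\item[(b)] For all large $n$ and every estimator $\tilde\psi$, there is a law in $\mathcal P(\nu,s,M)$ under which, with probability at least $1/4$,
\[
|\tilde\psi-\psi_0|\ge c\Big\{\frac1{\log n}\Big(\frac1{n\log^5n}\Big)^{\frac{2s}{4\nu+1}}+\frac1{\sqrt n}\Big\}.
\]
\item[(c)] If $s>\nu+1/4$, bridge functions $h_0,q_0$ exist. Replace $\hat k_\mu,\hat k_\rho$ by the largest power of two $k_n$ with $k_n^{4\nu+1}\le n/\log^5n$, and average $\hat\psi$ over the six cyclic rotations of the folds. The result equals $\E_n[\Psi_{\mu,\rho}(V;h_0,q_0)]+o_p(n^{-1/2})$, and is therefore asymptotically normal.
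\end{enumerate}
\end{theorem}

\begin{remark}
The estimator in (a) does not use $\nu$, $s$ or $M$, and its rate is polynomial for every $s>0$. For $s<\nu$, the class contains laws that violate Assumption~1 of \citet{GRR25}, the existence of a solution. The lower bound is for an unknown error mechanism, and we do not claim it for the additive submodel.
\end{remark}

\begin{remark}
The laws used for the first term in (b) share the same distribution of $(A,Y,Z)$ and of $(A,Y,W)$. That term is therefore entirely the price of not knowing the operator, and no debiasing can remove it. The proof joins the outcome to the treatment through a chain of about $\log n$ latent factors, each of which affects the proxies in a direction that is too weak to be learned.
\end{remark}

\section{Conclusion}\label{sec:conc}

A loss for ill-posed regression can be freed from the operator exactly when the possible operators share a symmetrizer. In general they do not, and no doubly robust loss exists. Measuring a proxy twice supplies a symmetrizer by design. Causal effects are then universally estimable under completeness, and cross-validation attains the minimax exponent whether or not bridge functions exist.

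Some questions remain. The bounds in Theorem~\ref{thm:minimax} differ by logarithmic factors. Theorems~\ref{thm:oracle} and~\ref{thm:minimax} need exact replicates and a bounded joint density, which excludes continuous shared covariates. Theorem~\ref{thm:univ} has neither restriction, but gives no rate.

\begin{thebibliography}{99}\small
\bibitem[Abbe and Boix-Adser\`a(2020)]{AB20} Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30.
\bibitem[Baird(1995)]{Baird95} Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}.
\bibitem[Bennett et al.(2023)]{Ben23} Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.
\bibitem[Bonhomme et al.(2016)]{BJR16} Bonhomme, S., Jochmans, K., and Robin, J.-M. (2016). Non-parametric estimation of finite mixtures from repeated measurements. \emph{J. R. Stat. Soc. B} 78.
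\bibitem[Chen et al.(2026)]{CCF26} Chen, Q., Cheng, K. Y., and Fang, Z. (2026). Debiased machine learning: Identification, estimation, and shape constraints. arXiv:2607.24472.
\bibitem[Chen et al.(2024)]{CRHB24} Chen, X., Roy, A., Hu, Y., and Balasubramanian, K. (2024). Stochastic optimization algorithms for instrumental variable regression with streaming data. \emph{NeurIPS}.
\bibitem[Chernozhukov and Shi(2026)]{CS26} Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.
\bibitem[Cui et al.(2024)]{Cui24} Cui, Y., Pu, H., Shi, X., Miao, W., and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{J. Amer. Statist. Assoc.} 119.
\bibitem[Delaigle et al.(2008)]{DHM08} Delaigle, A., Hall, P., and Meister, A. (2008). On deconvolution with repeated measurements. \emph{Ann. Statist.} 36.
\bibitem[Dimitriadis et al.(2020)]{DFZ20} Dimitriadis, T., Fissler, T., and Ziegel, J. (2020). The efficiency gap. arXiv:2010.14146.
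\bibitem[Fissler and Ziegel(2016)]{FZ16} Fissler, T. and Ziegel, J. (2016). Higher order elicitability and Osband's principle. \emph{Ann. Statist.} 44.
\bibitem[Ghassami et al.(2025)]{GRR25} Ghassami, A., Robins, J. M., and Rotnitzky, A. (2025). Debiased ill-posed regression. arXiv:2505.20787.
\bibitem[Graham and Rotnitzky(2026)]{GR26} Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.
\bibitem[Hu and Schennach(2008)]{HS08} Hu, Y. and Schennach, S. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica} 76.
\bibitem[Kuroki and Pearl(2014)]{KP14} Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. \emph{Biometrika} 101.
\bibitem[Li et al.(2024)]{Li24} Li, Z., Lan, H., Syrgkanis, V., Wang, M., and Uehara, M. (2024). Regularized DeepIV with model selection. arXiv:2403.04236.
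\bibitem[Mazaheri et al.(2025)]{MSU25} Mazaheri, B., Squires, C., and Uhler, C. (2025). Synthetic potential outcomes and causal mixture identifiability. \emph{AISTATS}.
\bibitem[Miao et al.(2018)]{MGT18} Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105.
\bibitem[Newey and Powell(2003)]{NP03} Newey, W. and Powell, J. (2003). Instrumental variable estimation of nonparametric models. \emph{Econometrica} 71.
\bibitem[Newey and Robins(2018)]{NR18} Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\bibitem[Ollivier(2018)]{Oll18} Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
\bibitem[Polyanskiy and Wu(2020)]{PW20} Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2.
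\bibitem[Robins et al.(2008)]{Rob08} Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\bibitem[Shen et al.(2026)]{Shen26} Shen, Z., Kallus, N., Meunier, D., Zenati, H., Gretton, A., and Bibaut, A. (2026). Nonparametric instrumental variable analysis without structural equations. arXiv:2604.24660.
\bibitem[Smucler et al.(2025)]{SRR25} Smucler, E., Robins, J. M., and Rotnitzky, A. (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. arXiv:2502.16673.
\bibitem[Stone(1977)]{Stone77} Stone, C. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5.
\bibitem[Tan and Syrgkanis(2026)]{TS26} Tan, J. and Syrgkanis, V. (2026). Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337.
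\bibitem[van der Laan et al.(2025)]{LKB25} van der Laan, L., Kallus, N., and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.
\bibitem[Zhang et al.(2023)]{Zhang23} Zhang, R., Imaizumi, M., Sch\"olkopf, B., and Muandet, K. (2023). Instrumental variable regression via kernel maximum moment loss. \emph{J. Causal Inference} 11.
\end{thebibliography}

\appendix
\section{Proofs}

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$ or on the law within the class considered.

\subsection*{Proof of Theorem~\ref{thm:loss}}

(a) Let $\mathcal B=\{h\in\Hc:\|h\|_\infty<c\}$. For $T\in\Tc$ and $h\in\mathcal B$, consider the law
\[
\tfrac12P_Z(dz)\{t(dw\mid z)+y\,(Th)(z)\,Q_0(dw)\},\qquad y=\pm1.
\]
It is a probability measure by Assumption~\ref{as:minor}. Its operator is $T$ and its regression is $r_0=Th$, so it belongs to the model with $h_0=h$. Under this law, the risk of $g\in\mathcal B$ has the form $\Phi_T(g)-\ip{u(g)}{Th}$, where $\Phi_T$ does not depend on $h$ and
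\[
u(g)(z)=-\tfrac12\sum_{y=\pm1}y\int\ell(z,w,y;g)\,Q_0(dw)
\]
depends on neither $T$ nor $h$. The map $u$ is bounded in $L^2(P_Z)$, and the risk is uniquely minimized at $g=h$. Lemma~\ref{lem:sym} gives the symmetrizer.

(b) The risk of $\ell_J$ is $\ip{Jh}{Th}-2\ip{Jh}{Th_0}$. By symmetry this equals $\ip{J(h-h_0)}{T(h-h_0)}-\ip{Jh_0}{Th_0}$. In finite dimension $\ell_J$ is locally bounded, which gives the last claim. \hfill$\Box$

\subsection*{Proof of Corollary~\ref{cor:dr}}

Let $e_1,e_2,e_3$ be orthonormal, mean zero, $\pm1$-valued functions on $[0,1]$, and let $\Hc$ be their span. For $0\le\epsilon\le1/10$, let $T_\epsilon$ be the operator of the density
\[
t_\epsilon(z,w)=1+\tfrac1{10}\sum_{i=1}^3e_i(z)e_i(w)+\epsilon\{e_1(z)e_2(w)-e_2(z)e_1(w)\}\ge\tfrac12 .
\]
Take $\tilde T=T_0$ and $\tilde r=e_3/10$. For small $h\in\operatorname{span}(e_1,e_2)$, consider the density
\[
\tfrac12\{t_\epsilon(z,w)-(T_\epsilon h)(z)e_3(w)+y\,\tilde r(z)\},\qquad y=\pm1.
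\]
Its $Z$ and $W$ marginals are uniform and $r_0=\tilde r$. Its operator satisfies $T(e_3+h)=\tilde r$. For small $\epsilon$ and $h$, this operator is injective on $\Hc$ and within $\varepsilon$ of $\tilde T$. For $g\in\operatorname{span}(e_1,e_2)$, the risk of $e_3+g$ is $\Phi_\epsilon(g)-\ip{u(g)}{T_\epsilon h}$, where $u(g)(z)=\frac12\sum_y\int\ell(z,w,y;e_3+g)e_3(w)\,dw$.

If $\ell$ were proper, Lemma~\ref{lem:sym} would give a symmetrizer $J$ of $\{T_0,T_\epsilon\}$ on $\operatorname{span}(e_1,e_2)$ for some $\epsilon>0$. We have $T_\epsilon e_1=e_1/10-\epsilon e_2$ and $T_\epsilon e_2=e_2/10+\epsilon e_1$. Subtracting the two symmetry conditions gives $\ip{Je_1}{e_1}+\ip{Je_2}{e_2}=0$. Positivity for $T_0$ makes both terms positive, a contradiction. \hfill$\Box$

\subsection*{Proofs of Propositions~\ref{prop:id} and~\ref{prop:cv}}

We have $\E[G_f\mid U]=\pi f$ for $f\in\{\mu,\rho\}$. Conditioning on $U$ gives
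\[
\E[Ah(W)h'(Z)]=\ip{Kh}{Kh'}_\pi,\qquad \E[G_fh(Z)]=\E[G_fh(W)]=\ip{f}{Kh}_\pi .
\]
These imply \eqref{eq:risk} and \eqref{eq:bias}.

For Proposition~\ref{prop:cv}, let $h^*$ minimize the latent error over $\mathcal C$. For $h\in\mathcal C$,
\[
|\ell_f(V;h)-\ell_f(V;h^*)|\le3B|(h-h^*)(Z)|+B|(h-h^*)(W)|.
\]
So the difference is bounded by $8B^2$ and has variance at most $16B^2D^2$. Apply Bernstein's inequality with a union bound over $\mathcal C$. The sample mean of the difference is nonpositive at $\hat h$, and its expectation is given by \eqref{eq:risk}. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:univ}}

Identify $x\in\ell^2$ with the bounded function $x^\top\phi$, so that $K_W$ and $K_Z$ map $\ell^2$ to $L^2(P_U)$. The range of $K_W$ is dense. Indeed, if $g$ is orthogonal to it, then $\E[g(U)1_{E_i}(W)]=0$ for all $i$, so $\E[g(U)\mid W]=0$ and $g=0$.

Let $\kappa_j=\E[G_j\mid U]$, and let $D_j$ be multiplication by $\kappa_j$. By Assumption~\ref{as:prox},
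\[
S:=\E\hat S=K_Z^*K_W,\qquad S_j:=\E\hat S_j=K_Z^*D_jK_W,\qquad \E\phi(W)=K_W^*1,\qquad\E\phi(Z)=K_Z^*1.
\]
Put $\lambda=n^{-1/4}$, $Q=\{(S+S^*)/2+\lambda I\}^{-1/2}$ and $B=Q(S+\lambda I)Q$. Assumption~\ref{as:comp}(ii) gives
\[
\|Q\|\le\lambda^{-1/2},\qquad\|K_WQ\|\le\gamma^{-1/2},\qquad\|K_ZQ\|\le\gamma^{-1/2}.
\]
The operator $B$ is the identity plus a skew-adjoint operator, so $\|B^{-1}\|\le1$. Hence $R=(S+\lambda I)^{-1}=QB^{-1}Q$ exists, and $\Pi=K_WRK_Z^*$ has norm at most $1/\gamma$. For $x\in\ell^2$,
\[
\|K_Wx-\Pi K_Wx\|_2=\lambda\|K_WRx\|_2\le(\lambda/\gamma)^{1/2}|x|\to0 .
\]
By density, $\Pi\to I$ strongly. The population version of \eqref{eq:mom} is $\E[\Pi D_{j_1}\Pi\cdots D_{j_l}\Pi1]$. It therefore converges to $\E[\kappa_{j_1}\cdots\kappa_{j_l}]$.

Now write \eqref{eq:mom} as a product of the factors $Q\E_n\phi(W)$, $\{Q(\hat S+\lambda I)Q\}^{-1}$, $Q\hat S_jQ$ and $Q\E_n\phi(Z)$. Their population versions are bounded uniformly in $n$. Each sample mean involved is a mean of vectors of norm at most one in a Hilbert space, with the Hilbert--Schmidt norm for operators. By the bounded differences inequality and the Borel--Cantelli lemma, its error is $O(\sqrt{\log n/n})$ almost surely. Since $\lambda^{-1}\sqrt{\log n/n}\to0$, the inverse exists eventually and every factor differs from its population version by $o(1)$. Thus $\hat m_i\to\E[p_i(\kappa)]$ for all $i$, almost surely.

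The criterion that defines the estimator is weakly continuous in $H$, and it tends to zero at the law of $\kappa$. So all moments of the selected distribution converge to those of $\kappa$, which on $[0,1]^3$ implies weak convergence. The map \eqref{eq:push} sends $\kappa$ to $(\pi,\mu_0,\mu_1)$, and it is almost surely continuous at $\kappa$ because $0<\pi<1$. The continuous mapping theorem completes the proof. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:oracle}}

\emph{One run.} Fix $(f,k)$, restrict $K$ to $\Hc_k$, and write $\eta=\eta_k$ and $S=K^*K$, with the adjoint taken in $\ip{\cdot}{\cdot}_\pi$. Then $0\preceq S\preceq MI$. Since $M\ge1$, we have $\eta M\le1$ and $\Lambda^2\ge4M$. The recursion \eqref{eq:sgd} is
\[
h^t=(I-\eta S)h^{t-1}+\eta K^*f+\eta\xi_t ,
\]
where the $\xi_t$ are martingale differences. For fixed $v,h\in\Hc_k$, the density bound gives
\[
\E[v(Z)^2\{G_f-Ah(W)\}^2]\le2M|v|^2(1+|h|^2).
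\]
Hence $\E[\xi_t\xi_t^\top]\preceq2M\tau I$, where $\tau=\max_{t\le N}\E[1+|h^t|^2]<\infty$. It follows that for all $t\le N$,
\begin{equation}\label{eq:cov}
\operatorname{cov}(h^t)\preceq2M\tau\eta^2\sum_{j<N}(I-\eta S)^{2j}.
\end{equation}
The mean $\E h^t=\eta\sum_{j<t}(I-\eta S)^jK^*f$ has a norm that is nondecreasing in $t$, as one sees by diagonalizing $S$. Put
\[
\bar h=\E h^N,\qquad R^2=1+|\bar h|^2,\qquad b=f-K\bar h,\qquad\Delta=\|b\|_\pi^2+\Lambda R^2/\sqrt N.
\]
Taking traces in \eqref{eq:cov} gives $\tau\le R^2+2M\tau/\Lambda^2$, so $\tau\le2R^2$. Let $\Sigma=\operatorname{cov}(h^N)$ and $\Gamma=K\Sigma K^*$. Since $x\sum_{j<N}(1-\eta x)^{2j}\le1/\eta$ on $[0,M]$, we obtain
\begin{equation}\label{eq:run}
\E[1+|h^N|^2]\le2R^2,\qquad\|\Sigma\|\le\frac{4MR^2}{\Lambda^2k},\qquad\|\Gamma\|\le\frac{4MR^2}{\Lambda\sqrt{Nk}},\qquad\operatorname{rank}\Gamma\le k.
\end{equation}

\emph{Two runs.} Let $h,h'$ be independent runs for $(f,k)$ and $(f',k')$, and use primes for the quantities of the second. The variable $X=\ip{f-Kh}{f'-Kh'}_\pi$ has mean $\ip{b}{b'}_\pi$. By independence and \eqref{eq:run},
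\begin{align}
\var X&=\ip{b'}{\Gamma b'}_\pi+\ip{b}{\Gamma'b}_\pi+\tr(\Gamma\Gamma')\notag\\
&\le\frac{4M(R^2\|b'\|_\pi^2+R'^2\|b\|_\pi^2)}{\Lambda\sqrt N}+\frac{16M^2R^2R'^2}{\Lambda^2N}.\label{eq:varX}
\end{align}
Here we used $\tr(\Gamma\Gamma')\le\min(k,k')\|\Gamma\|\|\Gamma'\|$. Let $\hat\Psi$ be the mean of $\Psi_{f,f'}(V;h,h')$ over a third fold. Given the runs, it has mean $\ip{f}{f'}_\pi-X$ and variance at most $3M(1+|h|^2)(1+|h'|^2)/N$. Using $R^2/\sqrt N\le\Delta/\Lambda$, we conclude that
\begin{equation}\label{eq:two}
\E\hat\Psi=\ip{f}{f'}_\pi-\ip{b}{b'}_\pi,\qquad\var\hat\Psi\le24M\Delta\Delta'/\Lambda^2 .
\end{equation}

\emph{Selection.} Take $(f',k')=(f,k)$. Then $\E[1+h^\top h']=R^2$ and
\[
\var(h^\top h')=2\bar h^\top\Sigma\bar h+\tr\Sigma^2\le12MR^4/\Lambda^2.
\]
So the criterion \eqref{eq:crit} has mean $\Delta_k(f)-\|f\|_\pi^2$ and variance at most $72M\Delta_k(f)^2/\Lambda^2$. There are $O(\log n)$ pairs $(f,k)$. By Chebyshev's inequality, with probability $1-O(M/\log n)$, every criterion is within $\Delta_k(f)/2$ of its mean. On this event $\Delta_{\hat k_f}(f)\le3\min_k\Delta_k(f)$.

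Condition on folds 1 to 3 and apply \eqref{eq:two} to folds 4 to 6. The bias of $\hat\psi$ is at most $(\Delta\Delta')^{1/2}$. Its deviation from its mean exceeds $(\Delta\Delta')^{1/2}$ with probability at most $24M/\Lambda^2$. This proves the first claim.

\emph{Proof of \eqref{eq:approx}.} The means $\E h^t$ follow gradient descent with step $\eta\le1/M$ on the convex, $M$-smooth function $F/2$, where $F(h)=\|f-Kh\|_\pi^2$. Thus $F(\E h^t)$ is nonincreasing, and for every $g\in\Hc_k$,
\[
\eta\{F(\E h^t)-F(g)\}\le|\E h^{t-1}-g|^2-|\E h^t-g|^2.
\]
Put $\lambda=1/(N\eta)=\Lambda\sqrt{k/N}$. Summing over $t$ gives $F(\bar h)+\lambda|\bar h-g|^2\le F(g)+\lambda|g|^2$. Therefore
\[
\Delta\le F(\bar h)+\lambda(1+2|\bar h-g|^2+2|g|^2)\le2F(g)+\lambda(1+4|g|^2).
\]
\hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:minimax}(a) and (c)}

Let $h_k^*$ attain the minimum in \eqref{eq:smooth}. By \eqref{eq:ill} and \eqref{eq:smooth}, $|h_1^*|\lesssim1$ and $|h_{2k}^*-h_k^*|\lesssim k^{\nu-s}$. If $s>\nu$, then along powers of two $h_k^*$ converges in Lebesgue $L^2$ to a solution of $Kh=f$, and $|h_k^*|\lesssim1$. If $s\le\nu$, then $|h_k^*|\lesssim k^{\nu-s}\log n$ for powers of two $k\le n$.

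Take $k=k_n$. Since $K^*f=Sh_k^*$, we have $\bar h=\{I-(I-\eta S)^N\}h_k^*$, and so $|\bar h|\le|h_k^*|$. By \eqref{eq:ill},
\[
\|(I-\eta S)^N\|\le\exp(-N\eta k^{-2\nu}/M^2)\le\exp(-c\log^{3/2}n).
\]
It follows that $\|b\|_\pi^2\lesssim k^{-2s}$. If $s>\nu$, the second term of $\Delta_k(f)$ is $O(\log n/\sqrt n)$. If $s\le\nu$, it is $O(k^{2\nu-2s}n^{-1/2}\log^3n)=O(k^{-2s})$, because $k^{2\nu}n^{-1/2}\le k^{-1/2}$. Theorem~\ref{thm:oracle} now gives (a).

For (c), $s>\nu+1/4$ gives $\|b\|_\pi^2=o(n^{-1/2})$ and $R=O(1)$ for both runs. By \eqref{eq:varX}, $\ip{\mu-K\hat h}{\rho-K\hat q}_\pi=o_p(n^{-1/2})$. Also $\tr\Sigma=O(\Lambda^{-2})$ and $|\bar h-h_k^*|\to0$, so $\hat h\to h_0$ and $\hat q\to q_0$ in Lebesgue $L^2$, in probability. By the density bound, the conditional variance of $\Psi_{\mu,\rho}(V;\hat h,\hat q)-\Psi_{\mu,\rho}(V;h_0,q_0)$ is $o_p(1)$. Its conditional mean is $o_p(n^{-1/2})$ by \eqref{eq:bias}. Its mean over the evaluation fold is therefore $o_p(n^{-1/2})$. Averaging over the rotations proves (c). \hfill$\Box$

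\subsection*{Proof of Theorem~\ref{thm:minimax}(b)}

We use two standard properties of compactly supported wavelets. First, $\sum_{k/2<i\le k}|\phi_i|\lesssim\sqrt k$ everywhere. Second, for large $k$, at least $c_0k$ of the functions with $k/2<i\le k$ have disjoint supports $\mathcal D_i$. For a large constant $C_0$, put
\[
L=\lceil\log_2n\rceil+1,\quad k=\lceil C_0(nL^5)^{1/(4\nu+1)}\rceil,\quad m=\lfloor c_0k/L\rfloor,\quad\sigma=L^2k^{-2\nu},\quad\delta=k^{-s}/4 .
\]
Divide $mL$ of these indices into blocks $B_1,\dots,B_L$ of size $m$. Join two indices by an edge if they lie in consecutive blocks.

\emph{Step 1: the laws.} The laws are indexed by a sign $\theta$ and signs $u_i$, with $u_i=1$ on $B_1$ and $u_i=\theta$ on $B_L$. Under the prior, $\theta$ and the remaining $u_i$ are independent and uniform.

Let $U=(\epsilon_0,\dots,\epsilon_L,\xi_2,\xi_3,\dots)$ be a sequence of signs, and let $P_*$ and $\E_*$ refer to the uniform law on such sequences. Let $\bar\epsilon$ be the average of $\epsilon_0,\dots,\epsilon_L$, and $\bar\xi_l$ the average of $\xi_i$ over $B_l$. Define
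\[
\omega_i=\sqrt\sigma\,u_i\Big\{\xi_i-\bar\xi_l+\frac{\epsilon_l-\epsilon_{l-1}}{\sqrt{2m}}\Big\}\quad(i\in B_l),\qquad\omega_i=c_1i^{-\nu}\xi_i\quad(\text{all other }i\ge2).
\]
Each proxy has conditional density $p(w\mid U)=1+\sum_{i\ge2}\omega_i\phi_i(w)$. Since $\nu>1/2$, the series $\sum_ii^{-\nu}|\phi_i|$ is bounded and $\sigma k\to0$. So $1/2\le p(w\mid U)\le3/2$ for a small constant $c_1$ and large $n$. Put
\[
x=\bar\epsilon-\epsilon_0,\qquad x'=\theta(\epsilon_L-\bar\epsilon),\qquad\mu=\frac{1+\delta x}2,\qquad\rho=2+\delta x'.
\]
Let $U$ have law $(\rho/2)\,dP_*$. Given $U$, draw independently the two proxies, $A\sim\text{Bernoulli}(1/\rho)$ and $Y^{(1)}\sim\text{Bernoulli}(\mu)$, and set $Y^{(0)}=0$. Then $\ip{f}{f'}_\pi=\E_*[ff']/2$. Since $\E_*[xx']=\theta/(L+1)$,
\begin{equation}\label{eq:gap}
\psi_0=\frac12+\frac{\theta\delta^2}{4(L+1)}.
\end{equation}

\emph{Step 2: membership in the class.} The bounds on $\pi$ and on the density are immediate. On the blocks, $\E_*[\omega_i\omega_j]$ equals $\sigma$ if $i=j$, equals $-\sigma u_iu_j/(2m)$ if $\{i,j\}$ is an edge, and is zero otherwise. The eigenvalues of this matrix are $\sigma$ and $\sigma/2$ times those of the $L\times L$ tridiagonal matrix with entries $(-1,2,-1)$. They are at least $2\sigma/(L+1)^2\ge k^{-2\nu}$. Each other $\omega_i$ is uncorrelated with the rest and has variance $c_1^2i^{-2\nu}$. All block indices exceed $k/2$, so \eqref{eq:ill} holds in every dimension once $M$ is large.

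In dimensions below $k$, constant functions give \eqref{eq:smooth}, because $|x|,|x'|\le2$. Next,
\[
K\Big(\sum_{i\in B_l}u_i\phi_i\Big)=\sqrt{\sigma m/2}\,(\epsilon_l-\epsilon_{l-1}),
\]
and $x,x'$ are linear combinations of these differences. Hence the left side of \eqref{eq:smooth} is zero from dimension $k$ on.

\emph{Step 3: the observed law.} The pair $v=(A,Y)$ takes the values $(1,1)$, $(1,0)$ and $(0,0)$. The observed density is
\[
p(v,z,w)=p_v\,\E_*[(1+\delta x_v)\,p(z\mid U)\,p(w\mid U)]\ge p_v/8,
\]
where $(p_v,x_v)$ is $(1/4,x)$, $(1/4,-x)$ and $(1/2,x')$, respectively. The variables $x_v$ and $\omega_i$ are linear in $U$, so their first and third moments vanish. Moreover,
\[
\E_*[x\,\omega_i]=\sqrt{\sigma/(2m)}\;1\{i\in B_1\},\qquad\E_*[x'\omega_i]=\sqrt{\sigma/(2m)}\;1\{i\in B_L\},
\]
and neither depends on $(\theta,u)$. Thus, for a function $p_0$ free of $(\theta,u)$,
\begin{equation}\label{eq:obs}
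p(v,z,w)=p_0(v,z,w)-\frac{p_v\sigma}{2m}\sum_{\text{edges }\{i,j\}}u_iu_j\{\phi_i(z)\phi_j(w)+\phi_j(z)\phi_i(w)\}.
\end{equation}

\emph{Step 4: the information about $\theta$.} Let the data be a Poisson process with intensity $2np$. With probability tending to one it supplies $n$ independent observations, so a lower bound for this experiment suffices. The regions $(\mathcal D_i\times\mathcal D_j)\cup(\mathcal D_j\times\mathcal D_i)$ of different edges are disjoint. Given $(\theta,u)$, the restrictions of the process to these regions and to their complement are independent. By \eqref{eq:obs}, the law on the region of $\{i,j\}$ depends only on $u_iu_j$, and the law on the complement is fixed.

The squared Hellinger distance between two Poisson processes is at most that between their intensities. For the two values of $u_iu_j$, it is therefore at most
\[
2n\sum_v\frac{2\,(p_v\sigma/m)^2}{4\,(p_v/8)}=\frac{8n\sigma^2}{m^2}=:\kappa .
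\]
We have $2m\kappa\le32nL^5/(c_0k^{4\nu+1})\le1/4$ for large $C_0$. By Lemma~\ref{lem:perc}, the mutual information between $\theta$ and the data is at most that in the following experiment: each edge is open independently with probability $\kappa$, and $u_iu_j$ is revealed on the open edges.

Suppose that no open path joins $B_1$ to $B_L$. Flip $\theta$ and all signs in the open components that meet $B_L$. This preserves the prior and every revealed product, so nothing is learned about $\theta$. An open path from $B_1$ to $B_L$ has at least $L-1$ edges, and degrees are at most $2m$. So such a path exists with probability at most $m(2m\kappa)^{L-1}\le m/n^2\to0$. The mutual information tends to zero, and by Pinsker's inequality every guess of $\theta$ is wrong with probability at least $1/2-o(1)$.

By \eqref{eq:gap}, an estimate with error below $\delta^2/\{4(L+1)\}$ determines $\theta$. This gives the first term of the bound. For the second, fix any of the proxy mechanisms above, let $U\sim P_*$ and $\pi=1/2$, and compare the constants $\mu=1/2$ and $\mu=1/2+c'n^{-1/2}$ by Le Cam's two-point method. The larger of the two terms is at least half their sum. \hfill$\Box$

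\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:sym}
Let $\Hc$ be closed under uniform convergence, let $\mathcal B=\{h\in\Hc:\|h\|_\infty<c\}$, and let $u:\mathcal B\to L^2(P_Z)$ be bounded. Suppose that for each $T\in\Tc$ there is $\Phi_T:\mathcal B\to\mathbb R$ such that, for every $h\in\mathcal B$, the function $g\mapsto\Phi_T(g)-\ip{u(g)}{Th}$ is uniquely minimized over $\mathcal B$ at $h$. Then $\Tc$ has a symmetrizer on each subspace $\Hc_0\subseteq\Hc$ of at most countable dimension.
\end{lemma}

\begin{proof}
The function $F_T(h)=\sup_g\{\ip{u(g)}{Th}-\Phi_T(g)\}$ is finite on $\mathcal B$ and Lipschitz in the supremum norm. For $h'\ne h$ it satisfies
\begin{equation}\label{eq:sub}
F_T(h')>F_T(h)+\ip{u(h)}{T(h'-h)},
\end{equation}
so it is strictly convex. Choose a basis $(e_i)$ of $\Hc_0$ with $\sum_i\|e_i\|_\infty<c$. Let $t_i$ be independent with a smooth density $\chi$ supported in $[-1/2,1/2]$, and put $h_t=\sum_it_ie_i$.

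A convex function of one variable is differentiable almost everywhere. So \eqref{eq:sub} gives $\ip{u(h_t)}{Te_j}=\partial_jF_T(h_t)$ almost surely. Hence $\ip{u(h_t)}{f}$ is measurable, for the completed law of $t$, whenever $f$ is in the linear span of $\{Te_j:T\in\Tc,\ j\ge1\}$. On this span the functional
\[
f\mapsto-\E\big[\ip{u(h_t)}{f}\,\chi'(t_i)/\chi(t_i)\big]
\]
is linear and bounded. Let $Je_i$ be its Riesz representer, and extend $J$ linearly. Note that $J$ does not depend on $T$.

Fix $T$ and $l$. Let $\chi_l=\prod_{i\le l}\chi(t_i)$, and let $\bar F(t_1,\dots,t_l)$ be the mean of $F_T(h_t)$ over the remaining coordinates. This function is Lipschitz and strictly convex on $[-1,1]^l$. For $i,j\le l$, integration by parts gives
\[
\ip{Je_i}{Te_j}=\int\bar F\,\partial_i\partial_j\chi_l ,
\]
which is symmetric in $i$ and $j$. The associated quadratic form at $x\ne0$ is $\int\bar F\,\partial_x^2\chi_l$. On each line in direction $x$, the second derivative of $\bar F$ is a nonnegative measure that charges every interval. Integrating by parts along these lines shows that the form is positive.
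\end{proof}

The next lemma is the information percolation comparison of \citet{PW20}; see also \citet{AB20}. We include its short proof.

\begin{lemma}\label{lem:perc}
Let $\theta$ and $X=(X_e)_{e\in E}$ be finitely many jointly distributed signs. Given $(\theta,X)$, let the observations $O_e$ be independent with densities $q_{e,X_e}$, where $\int(\sqrt{q_{e,+}}-\sqrt{q_{e,-}})^2\le\kappa\le1$. Let $\tilde O_e$ reveal $X_e$ with probability $\kappa$ and nothing otherwise, independently over $e$. Then $I(\theta;O)\le I(\theta;\tilde O)$.
\end{lemma}

\begin{proof}
Fix $e$. Let $F(b)$ be the mutual information between $X_e$ and $O_e$ when $P(X_e=1)=b$, and let $H$ be the binary entropy. By the Cauchy--Schwarz inequality, $b(1-b)(\sqrt{q_+}+\sqrt{q_-})^2\le bq_++(1-b)q_-$. Therefore
\[
F''(b)=-\int\frac{(q_+-q_-)^2}{bq_++(1-b)q_-}\ge-\frac{\kappa}{b(1-b)}=\kappa H''(b),
\]
so $\kappa H-F$ is concave. Condition on the observations at all other edges, of either kind, and let $b$ be the probability that $X_e=1$ given these and $\theta$. Under this conditioning, Jensen's inequality gives
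\[
I(\theta;O_e)=F(\E b)-\E F(b)\le\kappa\{H(\E b)-\E H(b)\}=I(\theta;\tilde O_e).
\]
By the chain rule, replacing $O_e$ with $\tilde O_e$ does not decrease the total information. Replace the observations one at a time.
\end{proof}

\end{document}
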